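# The least correction that produces consensus at a given rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be the Laplacian matrix of a digraph with $n$ vertices and $d\ge2$ final classes, and let the nonzero eigenvalues of $L$ have real parts at least $\gamma$. To produce consensus at rate $\gamma$, the matrix form of the projection method moves $L$ by at least $\gamma\sqrt{d-1}$ in the Euclidean norm. We show that for fixed $d$, the least possible distance, over all such digraphs and all corrections, is of order $\gamma/(\sqrt n\ln n)$. If arcs may only be added or strengthened, it is $(1+o(1))\,\gamma\sqrt d\,\ln d/\ln n$.

## 1. INTRODUCTION

When the dependency digraph of a multi-agent system has $d\ge2$ final classes, the algorithm $\dot x=-Lx$ fails to reach consensus from most initial states. Agaev and Chebotarev [1, 2] repaired this by projecting the initial state onto the consensus domain. In [1], they also built the projection into the dynamics, obtaining matrices $\tilde L(\tau)$ that always produce consensus. They viewed this as an inverse of low-rank approximation: $L$ is approximated by a matrix of rank $n-1$ with zero row sums. They then found the best approximation within their one-parameter family.

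We ask how much closer to $L$ one can come with an arbitrary matrix that converges as fast as $\tilde L(\tau)$. Later work treats other regularizations [3] and algebraic properties of the projection method [4]. We know of no sharp bounds for this question.

First-order perturbation theory of a multiple eigenvalue (see [5]) suggests that rate $\gamma$ requires a correction of order at least $\gamma/\sqrt n$. We prove that for fixed $d$ and the most favorable digraphs, this prediction is too large by exactly a factor of order $\ln n$. The lower bound allows weights of either sign. The matching example has nonnegative weights and the same limiting state as the projection method. For corrections that only add or strengthen arcs, we also find the asymptotic constant.

The closest bound known to us is due to Mehta and Schulman [6]. They proved that the spectral gap of a doubly stochastic matrix is at most $35n$ times its edge expansion and can be $\sqrt n$ times it. Their estimate concerns nonnegative matrices and a different measure of nearness to a disconnected system.

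Our examples use two known ideas. First, delayed feedback can accelerate convergence [7]; a single delay in a scalar equation gains a factor of $e$. Second, nonnegative matrices with prescribed spectral properties can be built from polynomial matrices and power series [8, 9].

Section 2 states the problem, Section 3 gives the lower bounds, and Sections 4 and 5 show that they are attained.

## 2. NOTATION AND PRELIMINARY RESULTS

### 2.1. The consensus algorithm and the projection method

A *Laplacian matrix* is a real square matrix $L$ with nonpositive off-diagonal entries and $L\mathbf 1=0$. Its *dependency digraph* has an arc $(i,j)$ of weight $-L_{ij}$ whenever $L_{ij}<0$. A *final class* is a strong component that no arc leaves.

The multiplicity of the eigenvalue $0$ of $L$ equals the number $d$ of final classes, and the other eigenvalues have positive real parts. The matrices $e^{-Lt}$, $t\ge0$, are stochastic and tend to the eigenprojection $\tilde J$ of $L$ (see [10]).

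We write $\|X\|_E$ for the Euclidean (Frobenius) norm and $\|X\|_\infty$ for the largest absolute row sum. For matrices of order $n$,
$$\|X\|_E\le\sqrt n\,\|X\|_\infty. \tag{1}$$

By [1, Theorem 3], the initial states that $\dot x=-Lx$ leads to consensus form the subspace $\mathcal T(L)=\mathcal R(L)\oplus\operatorname{span}(\mathbf 1)$, where $\mathcal R(L)$ is the range of $L$. Let $S$ be the orthogonal projection onto $\mathcal T(L)$, and for $\tau>0$ let
$$\tilde L(\tau)=\tau^{-1}(I-S)+LS .$$
The spectrum of $\tilde L(\tau)$ is that of $L$ with $d-1$ zeros replaced by $\tau^{-1}$, and $e^{-\tilde L(\tau)t}\to\tilde JS$ [1, Theorems 5 and 6]. Moreover, by [1, Remark 2],
$$\|\tilde L(\tau)-L\|_E^2=(d-1)\tau^{-2}+\|LS-L\|_E^2 . \tag{2}$$

### 2.2. Corrections with a given rate

Let $\gamma>0$. A real matrix $M$ *produces consensus at rate $\gamma$* if $M\mathbf 1=0$, the eigenvalue $0$ is simple, and all other eigenvalues have real parts at least $\gamma$. In this case $e^{-Mt}\to\mathbf 1\alpha^{\rm T}$, where $\alpha^{\rm T}M=0$ and $\alpha^{\rm T}\mathbf 1=1$.

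We call $(L,M)$ a *$\gamma$-pair* if

- $L$ is a Laplacian matrix of order $n$ with $d\ge2$ final classes, and its nonzero eigenvalues have real parts at least $\gamma$;
- $M$ has order $n$ and produces consensus at rate $\gamma$.

Since $\tilde L(\tau)$ retains the nonzero eigenvalues of $L$, the first condition describes exactly the rates available to the projection method. By (2), if $(L,\tilde L(\tau))$ is a $\gamma$-pair, then
$$\|\tilde L(\tau)-L\|_E\ge\gamma\sqrt{d-1}. \tag{3}$$

Let $\delta(n,d)$ be the infimum of $\|M-L\|_E/\gamma$ over all $\gamma$-pairs with given $n$ and $d$. Let $\delta_+(n,d)$ be the same infimum over the pairs in which $M-L$ is Laplacian, that is, arcs are only added or strengthened. The protocols with background links in [3] are of the latter kind. By scaling, neither quantity depends on $\gamma$.

## 3. LOWER BOUNDS FOR THE CORRECTION

**Theorem 1.** *Let $(L,M)$ be a $\gamma$-pair.*

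1. *It holds that*
$$\|M-L\|_E\ge\frac{\gamma\,\ln(d-\frac12)}{\sqrt n\,\ln(4n)} .$$
2. *If $\|e^{-Mt}\|_\infty\le K$ for all $t\ge0$, then*
$$\|M-L\|_E\ge\frac{\gamma\,(d-1)}{2K\sqrt n\,\ln\big(4n/(d-1)\big)} .$$
3. *If $M-L$ is Laplacian, then for every $\eta\in(0,1)$,*
$$\|M-L\|_E\ge\frac{\gamma\sqrt d\,\ln\big(d/(1+\eta)\big)}{\ln(2n/\eta)} .$$

The proofs are collected in the Appendix.

The hypothesis of item 2 says that opinions never exceed $K$ times the largest initial opinion in modulus. Every Laplacian $M$ satisfies it with $K=1$. None of the bounds involves the arc weights, the Jordan structure, or the conditioning of the eigenvectors of $L$.

## 4. DIGRAPHS THAT ATTAIN THE BOUNDS

**Theorem 2.** *There is an absolute constant $C$ such that for all $n\ge d\ge2$ and $\gamma>0$, there exist $\gamma$-pairs $(L,M)$ of the following two kinds, both with $\lim_{t\to\infty}e^{-Mt}=\tilde JS$.*

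1. *The digraph of $L$ is an in-forest with equal arc weights, $\|e^{-Mt}\|_\infty\le25$ for all $t\ge0$, and*
$$\|M-L\|_E\le\frac{C\gamma\,d}{\sqrt n\,\ln(2n/d)} .$$
2. *The matrix $M$ is Laplacian and*
$$\|M-L\|_E\le\frac{C\gamma\,d\ln d}{\sqrt n\,\ln(2n/d)} .$$

Theorems 1 and 2 immediately give the following.

**Corollary 1.**

1. *For fixed $d\ge2$,*
$$\delta(n,d)=\Theta\!\left(\frac1{\sqrt n\,\ln n}\right).$$
*The order is unchanged if $M$ is required to be Laplacian and to have the limit $\tilde JS$.*
2. *Fix $K\ge25$. Over the pairs with $\sup_{t\ge0}\|e^{-Mt}\|_\infty\le K$, the infimum of $\|M-L\|_E/\gamma$ is $\Theta\big(d/(\sqrt n\ln(2n/d))\big)$, uniformly in $n\ge d\ge2$.*

Thus, for fixed $d$, the level (3) can be lowered by a factor of order $\sqrt n\ln n$ on suitable digraphs, and by no larger order on any digraph. In the examples, only $d$ agents change their behavior. Long chains of followers store the past opinions of these agents, which yields the logarithm. Spreading each new weight over many followers that hold the same opinion yields the factor $\sqrt n$.

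**Remark 1.** The logarithm cannot be gained while keeping the spectrum of the projection method. If $M$ has the spectrum of $\tilde L(\tau)$ with $\tau^{-1}\ge\gamma$, then $\operatorname{trace}(M-L)\ge(d-1)\gamma$, whence
$$\|M-L\|_E\ge(d-1)\gamma/\sqrt n .$$
First-order theory suggests the same bound for all corrections. Indeed, the $d$ eigenvalues of $L+\varepsilon Z$ that emerge from zero have sum $\varepsilon\operatorname{trace}(\tilde JZ)+O(\varepsilon^2)$, and $\|\tilde J\|_E\le\sqrt n$. Theorem 2 shows that no fixed multiple of this bound holds for finite corrections.

## 5. CORRECTIONS THAT ONLY ADD ARCS

Call a vertex without outgoing arcs a *leader*. It can be faster for leaders to listen to each other's followers than to each other.

**Example 1.** Let $n=4$, and let the digraph have arcs $(3,1)$ and $(4,2)$ of weight $1$. Adding arcs $(1,2)$ and $(2,1)$ of weight $1/6$ gives rate $1/3$. Adding instead arcs $(1,4)$ and $(2,3)$ of weight $1/6$ gives
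$$\det(sI+M)=(s+\tfrac16)^2(s+1)^2-\tfrac1{36}=s(s+\tfrac12)(s+\tfrac23)(s+\tfrac76).$$
The rate is now $1/2$, and $\|M-L\|_E=1/3$. Here $\|LS-L\|_E=1$, so by (2) the projection method needs a distance of at least $\sqrt5/2$ for this rate.

The next theorem determines the full extent of this effect.

**Theorem 3.** *For fixed $d\ge2$ and $n\to\infty$,*
$$\delta_+(n,d)=(1+o(1))\,\frac{\sqrt d\,\ln d}{\ln n}.$$
*This value is asymptotically attained on in-forests with equal arc weights, by adding arcs at the $d$ leaders only.*

The same construction solves an extremal problem in which no initial matrix $L$ appears.

**Corollary 2.** *Fix $d\ge2$ and $\varepsilon>0$. Among Laplacian matrices of order $n$ with at least $d$ diagonal entries not exceeding $\varepsilon$, the supremum of the rate of consensus is $(1+o(1))\,\varepsilon\log_dn$ as $n\to\infty$.*

Equivalently, this is the largest spectral gap of a continuous-time Markov chain with $n$ states, $d$ of which have exit rates at most $\varepsilon$.

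## 6. CONCLUSION

We have bounded from below the correction needed to match the rate of the projection method (Theorem 1). For fixed $d$, the general bound has the exact order in $n$. Under bounded overshoot with $K\ge25$, the order is exact in both $n$ and $d$ (Theorem 2 and Corollary 1). For added arcs and fixed $d$, the constant is exact as well (Theorem 3).

These results describe the best case over all digraphs and measure speed by the asymptotic exponent. They do not identify the nearest matrix for an individual $L$. The exact dependence on a growing $d$ remains open, both for unrestricted $M$ and for Laplacian $M$.

## APPENDIX

### Proof of Theorem 1

Put $Z=M-L$ and $a=\sqrt n\,\|Z\|_E$. By the definition of a $\gamma$-pair,
$$|\operatorname{trace}e^{-Lt}-d|\le ne^{-\gamma t},\qquad|\operatorname{trace}e^{-Mt}-1|\le ne^{-\gamma t}. \tag{A.1}$$
Consequently,
$$\operatorname{trace}(e^{-Lt}-e^{-Mt})\ge d-1-2ne^{-\gamma t}. \tag{A.2}$$

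1\. Expand $e^{-Mt}-e^{-Lt}$ in the Dyson series. Its $k$th term, $k\ge1$, is $(-1)^k$ times the integral of $e^{-Lt_0}Ze^{-Lt_1}\cdots Ze^{-Lt_k}$ over the simplex $t_i\ge0$, $\sum t_i=t$, which has measure $t^k/k!$.

By cyclicity, the trace of the integrand equals $\operatorname{trace}(ZX_1\cdots ZX_k)$ with stochastic matrices $X_i$. Its modulus is at most $\prod_i\|Z\|_E\|X_i\|_E\le a^k$ by (1). Hence the left-hand side of (A.2) is at most $e^{at}-1$. Taking $t=\gamma^{-1}\ln(4n)$ gives $e^{at}\ge d-\frac12$, as claimed.

2\. We have
$$e^{-Lt}-e^{-Mt}=\int_0^te^{-M(t-u)}Ze^{-Lu}\,du .$$
By (1), $\|e^{-Lu}e^{-M(t-u)}\|_E\le K\sqrt n$. So the left-hand side of (A.2) is at most $Kat$. For $t=\gamma^{-1}\ln(4n/(d-1))$, the right-hand side equals $(d-1)/2$, which gives the bound.

3\. Let $L_c$ be the principal submatrix of $L$ on the $c$th final class, $n_c$ its order, and $\varepsilon_c\ge0$ the largest diagonal entry of $Z$ in that class. The matrix $L_c$ is Laplacian, and its spectrum is part of that of $L$. Therefore $\operatorname{trace}e^{-L_ct}\ge1-n_ce^{-\gamma t}$.

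Let $M'$ be block diagonal, with blocks $L_c+\varepsilon_cI$ on the final classes and the diagonal entries of $M$ elsewhere. Then $-M\ge-M'$ entrywise, and both matrices are nonnegative off the diagonal. It follows that $e^{-Mt}\ge e^{-M't}\ge0$. Together with (A.1), this gives
$$\sum_{c=1}^de^{-\varepsilon_ct}\le1+2ne^{-\gamma t}.$$

The mean of the $\varepsilon_c$ is at most $\|Z\|_E/\sqrt d$. By convexity, the left-hand side is at least $d\exp(-t\|Z\|_E/\sqrt d)$. It remains to take $t=\gamma^{-1}\ln(2n/\eta)$. ∎

### Proof of Theorem 2

We need four lemmas. The first is a form of the polynomial matrix presentation [8, 9].

Consider an in-forest with $d$ roots, and let $|v|$ be the distance from vertex $v$ to its root. A matrix $Q$ is *built on the forest* if the row of each non-root vertex has entry $1$ at its parent and zeros elsewhere. The rows of the roots are arbitrary. We say that root $c$ *assigns weight $a$* to a set $V$ if $Q_{cv}=a/|V|$ for all $v\in V$. Entries that are not assigned are zero.

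**Lemma A.1.** *If $Q$ is built on the forest, then $\det(I-zQ)=\det(I_d-B(z))$, where*
$$B_{cc'}(z)=\sum_{v\text{ in tree }c'}Q_{cv}\,z^{|v|+1}.$$

*Proof.* Partition $Q$ into blocks, with the roots first. The block $Q_{22}$ is nilpotent, so $\det(I-zQ_{22})=1$. The $(v,c')$ entry of $z(I-zQ_{22})^{-1}Q_{21}$ is $z^{|v|}$ if $v$ lies in tree $c'$, and $0$ otherwise. Thus the Schur complement of $I-zQ_{22}$ in $I-zQ$ is $I_d-B(z)$. ∎

**Lemma A.2.** *Let $N\ge2$ and $0<r\le1$. Suppose that $w_k=1-r^k$ for $1\le k\le N$ and $0\le w_k\le rw_{k-1}$ for $k>N$. Define*
$$G(z)=\exp\sum_{k\ge1}\frac{w_kz^k}k=\sum_{j\ge0}g_jz^j,\qquad b_j=g_{j-1}-g_j .$$
*Then $b_1=r$, $b_2=\dots=b_N=0$, and*
$$jb_j\ge g_{j-1}+rw_{j-1}-w_j\ge g_{j-1}\ge0\qquad(j>N). \tag{A.3}$$
*In particular, the sequence $g_j$ is nonincreasing.*

*Proof.* All $g_j$ are nonnegative because all $w_k$ are. Since $G(z)=(1-rz)/(1-z)+O(z^{N+1})$, we have $g_0=1$ and $g_1=\dots=g_N=1-r$. This gives $b_1,\dots,b_N$.

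Logarithmic differentiation yields $jg_j=\sum_{k=1}^jw_kg_{j-k}$. Subtracting this from the same identity for $j-1$, we obtain
$$jb_j=g_{j-1}+\sum_{k=1}^{j-1}w_kb_{j-k}-w_j .$$
By induction, all terms of the sum are nonnegative. Retaining only $w_{j-1}b_1=rw_{j-1}$ gives (A.3). ∎

Next, let
$$F(z)=\exp\Big(-\sum_{k=1}^N\frac{z^k}k\Big)=\sum_{j\ge0}f_jz^j .$$
The quotient $F(z)/(1-z)$ is the classical generating function of permutations without short cycles (see [11]). The function $F$ has no zeros, yet its coefficients are close to those of $1-z$.

**Lemma A.3.** *We have $f_0=1$, $f_1=-1$, $f_2=\dots=f_N=0$, $f_{N+1}=1/(N+1)$, and*
$$\sum_{j>N}|f_j|\le\frac4N,\qquad\sum_{j>N}j|f_j|\le5 .$$

*Proof.* The first coefficients are read from $F(z)=(1-z)\exp\sum_{k>N}z^k/k$. Logarithmic differentiation gives
$$jf_j=-\sum_{k=1}^Nf_{j-k}\qquad(j\ge N+2), \tag{A.4}$$
where only terms with $j-k>N$ can be nonzero.

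The sum $A=\sum_{j>N}|f_j|$ is finite, as $F$ is entire. By (A.4),
$$A\le\frac1{N+1}+\sum_{i>N}|f_i|\sum_{j=i+1}^{i+N}\frac1j\le\frac1{N+1}+A\ln2 .$$
Hence $A\le4/N$. Summing the moduli in (A.4) gives $\sum_{j>N}j|f_j|\le1+NA\le5$. ∎

**Lemma A.4.** *In Lemma A.2, let $N$ be even, $r^N=1/(2000d)$, and $w_k=0$ for $k>N$. Put $\varphi_j=f_jr^j$. Then $b_j\ge(d-1)|\varphi_j|$ for all $j\ge2$.*

*Proof.* For $2\le j\le N$, both sides vanish. For $j=N+1$, (A.3) gives
$$jb_j\ge1-r^{N+1}\ge(d-1)r^{N+1}=(d-1)j\varphi_j .$$
By (A.3), it now suffices to prove
$$dj|\varphi_j|\le g_{j-1}\qquad(j\ge N+2). \tag{A.5}$$

There are at least $N^2/8$ ordered triples of integers in $[N/2,N]$ with sum $2N$, and $w_k/k\ge1/(2N)$ on this interval. The cubic term of the exponential series therefore gives $g_{2N}\ge1/(384N)$. For $N+2\le j\le2N+1$, (A.4) and Lemma A.3 imply
$$dj|\varphi_j|\le\frac{4dr^N}N=\frac1{500N}\le g_{2N}\le g_{j-1}.$$

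For $j\ge2N+2$, we use induction. Put
$$X=\sum_{k=1}^Nr^kg_{j-1-k},\qquad Y=\sum_{k=1}^Ng_{j-1-k}.$$
By (A.4) and the induction hypothesis, $dj|\varphi_j|\le X/(j-N)$.

As $k$ grows, $r^k$ decreases and $g_{j-1-k}$ does not decrease. Also, $N^{-1}\sum_{k=1}^Nr^k\le1/\ln(2000d)\le1/3$. Chebyshev's sum inequality thus gives $X\le Y/3$. Since $Y-X=(j-1)g_{j-1}$, we conclude that
$$dj|\varphi_j|\le\frac{(j-1)g_{j-1}}{2(j-N)}\le g_{j-1}.\qquad∎$$

We turn to the theorem. By scaling, we may take $\gamma=1/2$. Let $\Pi$ be the $d\times d$ matrix with all entries $1/d$.

First assume that $n\ge512d$. Put $m=n/(2d)$, and let $N$ be the largest even integer with $D:=4^{N+2}\le m$. Then $N\ge2$ and $N\ge\frac15\ln(2n/d)$.

Take $r=1$ for item 1 and $r=(2000d)^{-1/N}$ for item 2. In both cases, let $w_k=0$ for $k>N$ and $\varphi_j=f_jr^j$.

*Step 1: two polynomials.* Let $\Psi(z)=\sum_{k=1}^N\psi_kz^k$ with $|\psi_k|\le1$. On $|z|\le4$, we have $|\Psi|\le\mu:=4^{N+1}/3$, and $D=12\mu$. Let $p$ be a Taylor polynomial of $e^\Psi$ of order at least $D-1$. By Cauchy's estimates, on $|z|\le2$,
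$$|p-e^\Psi|\le e^\mu2^{1-D}\le\tfrac12e^{-2\mu}.$$
Since $|e^\Psi|\ge e^{-\mu}$ there, it follows that
$$p(z)\ne0,\qquad|1/p(z)-e^{-\Psi(z)}|\le1\qquad(|z|\le2). \tag{A.6}$$

This applies to both $G(z)$ and $F(rz)$. Define
$$p_1(z)=(1-z)\sum_{j=0}^{D-1}g_jz^j=1-\sum_{j=1}^D\tilde b_jz^j,\qquad p_2(z)=\sum_{j=0}^D\varphi_jz^j .$$
In $|z|\le2$, the polynomial $p_2$ has no zeros, and $p_1$ has only the simple zero $1$. Further, $\tilde b_j=b_j$ for $j<D$, $\tilde b_D=g_{D-1}\ge b_D$, and $\sum_j\tilde b_j=1$.

Put $\kappa_j=\tilde b_j+\varphi_j$ and $\sigma=\sum_{j=2}^D|\kappa_j|$. Then $\kappa_1=0$, $\kappa_{N+1}>0$, and
$$0<\sigma\le1-r+4/N. \tag{A.7}$$

*Step 2: the matrices.* Take $d$ copies of an in-tree with levels $0,\dots,D-1$. Level $0$ is the root, and for $2\le j\le D$, level $j-1$ has
$$n_j=1+\lfloor m|\kappa_j|/\sigma\rfloor$$
vertices. Each tree has at most $D+m\le n/d$ vertices. Attach the remaining vertices as leaves to the first root. These extra leaves are not counted in the levels and are assigned no weight.

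Build two matrices on this forest, with $j$ running from $1$ to $D$.

- In $P$, each root assigns weight $\tilde b_j$ to level $j-1$ of its own tree.
- In $Q$, root $c$ assigns to level $j-1$ of tree $c'$ the $(c,c')$ entry of
$$B_j=\tilde b_j\Pi-\varphi_j(I_d-\Pi)=\tilde b_jI_d-\kappa_j(I_d-\Pi).$$

Set $L=I-P$ and $M=I-Q$. The matrix $P$ is stochastic, and each tree contains exactly one final class of $L$. Also, $Q\mathbf 1=\mathbf 1$. By Lemma A.1,
$$\det(I-zP)=p_1(z)^d,\qquad\det(I-zQ)=p_1(z)\,p_2(z)^{d-1}.$$
Hence $1$ is a simple eigenvalue of $Q$, and all eigenvalues of $P$ and $Q$ other than $1$ have modulus less than $1/2$. So $(L,M)$ is a $\frac12$-pair.

*Step 3: the distance.* Since $\|I_d-\Pi\|_E^2=d-1$ and $n_j\ge m|\kappa_j|/\sigma$,
$$\|M-L\|_E^2=(d-1)\sum_{j=2}^D\frac{\kappa_j^2}{n_j}\le\frac{(d-1)\sigma^2}m\le\frac{2d^2\sigma^2}n .$$
In (A.7), $1-r=0$ for item 1 and $1-r\le\ln(2000d)/N$ for item 2. Both norm bounds follow.

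*Step 4: the limit.* Let $\pi_1,\dots,\pi_d$ be the stationary distributions of the final classes of $L$. They span the left null space of $L$, so
$$\mathcal T(L)^\perp=\Big\{\sum a_c\pi_c:\ \sum a_c=0\Big\}.$$
They are copies of one vector and have disjoint supports. Therefore $\alpha=d^{-1}\sum_c\pi_c$ is orthogonal to $\mathcal T(L)^\perp$, that is, $S\alpha=\alpha$.

As $S$ maps into the consensus domain, $\tilde JS=\mathbf 1\beta^{\rm T}$ for some $\beta$. Then $\beta^{\rm T}=\alpha^{\rm T}\tilde JS=\alpha^{\rm T}S=\alpha^{\rm T}$.

On the other hand, only the root rows of $M-L$ are nonzero, these rows add up to zero, and $\alpha$ takes equal values at the roots. Thus $\alpha^{\rm T}M=0$ and $e^{-Mt}\to\mathbf 1\alpha^{\rm T}=\tilde JS$.

*Step 5: nonnegativity in item 2.* We have $B_1=rI_d$. For $j\ge2$, the entries of $B_j$ are $(\tilde b_j-(d-1)\varphi_j)/d$ and $(\tilde b_j+\varphi_j)/d$. They are nonnegative by Lemma A.4. So $Q$ is stochastic and $M$ is Laplacian.

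*Step 6: overshoot in item 1.* Here $G=1$ and $p_1=1-z$, so $L$ is the Laplacian matrix of the forest with unit weights.

Let $x(t)=Q^tx(0)$ for $t=0,1,\dots$, with $\|x(0)\|_\infty\le1$. Let $\bar x_k(t)\in\mathbb R^d$ list the averages of $x(t)$ over level $k$ of the $d$ trees, and put $u_k(t)=(I_d-\Pi)\bar x_k(t)$.

Each non-root vertex copies the previous value of its parent. Hence $u_k(t)=u_0(t-k)$ for $t\ge k$, and $\|u_k(t)\|_\infty\le2$ for $t\le k$. The root equations show that $\Pi\bar x_0(t)$ is constant and that
$$u_0(t+1)=-\sum_{j=1}^Df_ju_{j-1}(t).$$
In terms of generating functions,
$$p_2(z)\sum_{t\ge0}u_0(t)z^t=u_0(0)-\sum_{j=N+1}^Df_j\sum_{t=0}^{j-2}u_{j-1}(t)z^{t+1}.$$

By Lemma A.3, the norms of the coefficients on the right add up to at most $12$. The coefficients of $1/F$ lie in $[0,1]$, because they are nonnegative and dominated by those of $\exp\sum_{k\ge1}z^k/k=1/(1-z)$. By (A.6), the coefficients of $1/p_2$ have modulus at most $2$.

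Thus $\|u_0(t)\|_\infty\le24$, and all root values have modulus at most $25$. The other vertices only copy values, so $\|Q^t\|_\infty\le25$. The same bound holds for $e^{-Mt}=e^{-t}\sum_kt^kQ^k/k!$.

*Step 7: the case $n<512d$.* Take $d$ roots and attach all other vertices to the first root by arcs of weight $1$. Let $M-L$ equal $I_d-\Pi$ on the roots and vanish elsewhere. Then $M$ is Laplacian with spectrum $(0,1,\dots,1)$, and the argument of Step 4 applies. The distance $\sqrt{d-1}$ satisfies both bounds for a suitable absolute $C$. ∎

### Proof of Theorem 3

The lower bound follows from item 3 of Theorem 1 by letting $n\to\infty$ and then $\eta\to0$.

For the upper bound, fix $1<R<R_1$. Below, $N$ is sufficiently large, and constants in $O(\cdot)$ may depend on $d$, $R$, and $R_1$. Put
$$r=d^{-1/N},\qquad D=\lceil NR_1^N\rceil,\qquad\mu=\frac{dR_1^{N+1}}{R_1-1}.$$
Then $1<1/r<R$ and $\mu+N=o(D)$.

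Apply Lemma A.2 with $w_k=(d-1)r^k$ for $k>N$. This is allowed because $w_N=1-1/d=(d-1)r^N$. We obtain
$$G(z)=\frac{e^{\Psi(z)}}{(1-rz)^{d-1}},\qquad\Psi(z)=\sum_{k=1}^N\frac{1-dr^k}k\,z^k,$$
where $|\Psi|\le\mu$ on $|z|\le R_1$.

*Step 1: a rational approximation.* Write $G=G_0+\sum_{j\ge0}h_jz^j$, where $G_0$ is the principal part of $G$ at $1/r$ and the remainder is entire. The integral of $G_0(z)z^{-j-1}$ over $|z|=R_1$ vanishes, and $|1-rz|\ge R_1/R-1$ on this circle. Hence
$$h_j=O(e^\mu R_1^{-j}). \tag{A.8}$$

Let
$$\hat G=G_0+\sum_{j=0}^Dh_jz^j,\qquad W=(1-rz)^{d-1}\hat G .$$
Then $W$ is a polynomial. On $|z|\le R$, we have $|W-e^\Psi|=O(e^\mu(R/R_1)^D)$, which is less than $e^{-\mu}$. So $W$ has no zeros in $|z|\le R$.

*Step 2: positivity.* Define
$$H(z)=1-(1-z)\hat G(z)=\sum_{j\ge1}\hat b_jz^j .$$
For $j\le D$, we have $\hat b_j=b_j\ge0$ by Lemma A.2; in particular, $\hat b_1=r$.

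To treat the other coefficients, expand $(z-1)e^{\Psi(z)}=\sum_{l\ge0}a_l(1-rz)^l$. The principal part of $H$ at $1/r$ has Taylor coefficients $s(j)r^j$, where
$$s(j)=\sum_{l=0}^{d-2}a_l\binom{j+d-2-l}{d-2-l}.$$
Since $(z-1)G_0$ differs from this principal part by a constant,
$$\hat b_{D+1}=s(D+1)r^{D+1}+h_D,\qquad\hat b_j=s(j)r^j\quad(j\ge D+2).$$

As $1/r-1\ge(\ln d)/N$, we have
$$a_0=(1/r-1)e^{\Psi(1/r)}\ge e^{-\mu}/(2N).$$
On the disc $|1-rz|\le1/N$, we have $|z|^k\le ed$ for $k\le N$, so $\Psi'=O(N)$. On this disc, therefore, $\Psi(z)-\Psi(1/r)=O(1)$ and $|z-1|=O(1/r-1)$. Cauchy's estimates give $a_l=O(a_0N^l)$.

Let $\Delta$ denote the forward difference. For $0\le i\le d-2$ and $j>D$, it follows that
$$\Delta^is(j)=\sum_{l=0}^{d-2-i}a_l\binom{j+d-2-l}{d-2-l-i}=a_0\binom{j+d-2}{d-2-i}\big(1+O(N/j)\big)\ge\frac{a_0}2. \tag{A.9}$$
By (A.8) and (A.9),
$$\hat b_{D+1}\ge\frac{e^{-\mu}r^{D+1}}{4N}-O(e^\mu R_1^{-D})>0,$$
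because $rR_1\ge R_1/R>1$ and $\mu+N=o(D)$.

Put $y=(1-r)z/(1-rz)$. Newton's formula $s(D+2+t)=\sum_i\binom ti\Delta^is(D+2)$ now yields
$$H(z)=\sum_{j=1}^{D+1}\hat b_jz^j+z^{D+1}\sum_{i=1}^{d-1}\beta_iy^i,\qquad\beta_i=\frac{r^{D+1+i}\,\Delta^{i-1}s(D+2)}{(1-r)^i}>0. \tag{A.10}$$
At $z=1$, we have $y=1$ and $H=1$. So the nonnegative numbers $\hat b_1,\dots,\hat b_{D+1},\beta_1,\dots,\beta_{d-1}$ add up to $1$.

*Step 3: the digraph.* Take $d$ in-trees with roots $0,\dots,d-1$, each having $N$ vertices on each of the levels $1,\dots,D$. Choose $N$ maximal subject to $d(1+ND)\le n$, so that
$$N=(1+o(1))\,\frac{\ln n}{\ln R_1}.$$
Attach the remaining vertices as extra leaves to root $0$. Let $L$ be the Laplacian matrix of this forest with unit weights. Its nonzero eigenvalues equal $1$.

Build a stochastic matrix $Q$ on the forest as follows.

- Root $0$ assigns $\hat b_j$ to level $j-1$ of its own tree for $1\le j\le D+1$, and $\beta_i$ to level $d-i$ of tree $i$ for $1\le i\le d-1$.
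- Root $1$ assigns $r$ to itself and $1-r$ to level $D+1-d$ of tree $0$.
- Each root $i\ge2$ assigns $r$ to itself and $1-r$ to level $1$ of tree $i-1$.

The nonzero entries of $B(z)$ in Lemma A.1 are
$$B_{00}=\sum_{j=1}^{D+1}\hat b_jz^j,\qquad B_{0i}=\beta_iz^{d-i+1},\qquad B_{ii}=rz\quad(i\ge1),$$
$$B_{10}=(1-r)z^{D+2-d},\qquad B_{i,i-1}=(1-r)z^2\quad(i\ge2).$$

The block of $I_d-B$ on the indices $1,\dots,d-1$ is triangular with determinant $(1-rz)^{d-1}$. Its inverse maps the column $(B_{i0})_{i\ge1}$ to $(z^{D-d+i}y^i)_{i\ge1}$. Taking the Schur complement and using (A.10), we get
$$\det(I-zQ)=(1-rz)^{d-1}\big(1-H(z)\big)=(1-z)W(z).$$
Thus $1$ is a simple eigenvalue of $Q$, and the others have modulus less than $1/R$. With $M=I-Q$, we obtain a $\gamma$-pair for $\gamma=1-1/R$.

*Step 4: the distance.* The matrix $M-L$ is Laplacian and vanishes outside the root rows. In each root row, the diagonal entry is $1-r\le(\ln d)/N$. The other entries have moduli at most $(1-r)/N$, and these moduli add up to $1-r$. Therefore
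$$\frac{\|M-L\|_E}\gamma\le\frac{(1-r)\sqrt{d(1+1/N)}}{1-1/R}\le(1+o(1))\,\frac{\sqrt d\,\ln d}{\ln n}\cdot\frac{\ln R_1}{1-1/R}.$$
The last factor tends to $1$ if we let $R_1\downarrow R$ and then $R\downarrow1$. ∎

### Proof of Corollary 2

Suppose that a Laplacian matrix $M$ produces consensus at rate $\gamma$ and has $d$ diagonal entries at most $\varepsilon$. Since $(e^{-Mt})_{ii}\ge e^{-M_{ii}t}$,
$$de^{-\varepsilon t}\le\operatorname{trace}e^{-Mt}\le1+ne^{-\gamma t}.$$
Taking $t=\gamma^{-1}\ln(n/\eta)$ with $\eta\in(0,1)$ gives
$$\gamma\le\frac{\varepsilon\ln(n/\eta)}{\ln\big(d/(1+\eta)\big)} .$$
Letting $n\to\infty$ and then $\eta\to0$ yields the upper bound.

Conversely, multiply the matrix $M$ from the proof of Theorem 3 by $\varepsilon/(1-r)$. Its $d$ root diagonal entries become $\varepsilon$, and its rate is at least
$$\frac{\varepsilon(1-1/R)N}{\ln d}=(1+o(1))\,\frac{1-1/R}{\ln R_1}\,\varepsilon\log_dn .$$
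Letting $R_1\downarrow R$ and then $R\downarrow1$ completes the proof. ∎
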